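\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sopt}{s^{\mathrm{opt},t}}

\begin{document}

\title{Minimax-Optimal Context-Aware Client Selection for Hierarchical Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Hierarchical Federated Learning (HFL), a Network Operator (NO) assigns $N$ clients to $M$ budget-limited Edge Servers (ESs) and must learn, from side information, which clients will meet the deadline. Qu et al.\ modeled this task as a contextual combinatorial bandit with H\"older participation probabilities and proved a regret of order $T^{4/5}\log T$ in the Lipschitz case. We determine the minimax regret of their model up to a constant that depends only on the H\"older exponent and the context dimension. With two-dimensional Lipschitz contexts and at most $K$ selected clients per round, the rate for strongly convex HFL is $M^{-1}(\ell NM)^{1/4}(KT)^{3/4}$. Here $\ell=1$ if the network state is fixed in advance, and $\ell=\log(\ee NM/K)$ if it may react to the past. Thus no factor $\log T$ is needed, while reactivity has an unavoidable logarithmic cost. For the square-root utility of non-convex HFL we also obtain matching bounds, which change from $T^{5/6}$ to $T^{3/4}$ at an explicit horizon. One policy, Multi-Resolution Client Selection (MRCS), attains each rate for a suitable choice of two parameters. As a special case, we close the logarithmic gap for stochastic sleeping semi-bandits.
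\end{abstract}

\section{Introduction}
Federated Learning (FL) trains a shared model on data that never leave the clients \cite{mcmahan}. Its hierarchical version places ESs between the clients and the cloud, so that most aggregation happens near the data \cite{liu}. Each edge aggregation has a deadline. A client with a weak link or a busy processor may miss it, in which case the NO has paid for an update that it cannot use. The chance of a timely update depends in an unknown way on observable quantities such as the download rate and the available computation. The NO must therefore learn while it selects.

Qu et al.\ \cite{qu} formalized this problem and proposed the Context-aware Online Client Selection (COCS) policy. For two-dimensional contexts and H\"older exponent $\alpha$, the leading term of their main bound \cite[Theorem~2]{qu} is
\begin{equation}\label{eq:cocs}
O\Big(\frac{N^2MB}{c^{\min}}\,T^{\frac{2\alpha+2}{3\alpha+2}}\log T\Big),
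\end{equation}
where $B$ is the budget of an ES and $c^{\min}$ is the lowest price of a client. Known optimistic methods, run on a grid, already lower the exponent to $\frac{\alpha+2}{2\alpha+2}$ at the cost of a power of $\log T$ (see Section~\ref{sec:compare}), so we do not claim that exponent as new. They leave open whether a logarithm is necessary, how the regret depends on the size of the network, and what the rate is for the non-convex utility.

This paper answers these three questions. Its contributions are the following.

1) For strongly convex HFL, we design the MRCS policy and prove upper and lower bounds that match simultaneously in the horizon, the numbers of clients and ESs, the budget and the H\"older constant (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

2) We separate networks whose state is fixed in advance from networks that react to earlier rounds, for example because participation drains batteries. Reactivity multiplies the effective number of client-ES pairs by $\Theta(\log(\ee NM/K))$. Without contexts, this shows that the minimax regret of sleeping semi-bandits with $A\ge2K$ arms is $\Theta(\sqrt{AKT})$ under oblivious availability and $\Theta(\sqrt{AKT\log(\ee A/K)})$ under reactive availability (Corollary~\ref{cor:sleep}). The best earlier bounds that we know are $O(\sqrt{AKT\log T})$ and $\Omega(\sqrt{AKT})$.

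3) For non-convex HFL with independent client outcomes, we find the minimax regret at every horizon (Theorem~\ref{thm:non}). We also observe that a known assignment algorithm achieves the approximation ratio $1/\sqrt6$ in polynomial time, whereas the ratio used in \cite{qu} is below $1/(2+2M)$ (Theorem~\ref{thm:approx}).

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} gives the model. Sections~\ref{sec:convex} and~\ref{sec:non} treat strongly convex and non-convex HFL. Section~\ref{sec:compare} compares the guarantees and Section~\ref{sec:end} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec:related}
Three lines of work bear on our results: client selection, contextual bandits, and semi-bandits with changing availability.

Deadline-aware client selection was studied in \cite{nishio}, and bandit-based scheduling in \cite{xia}. The closest work is \cite{qu}, from which we take the model and both utilities. COCS follows the policy of Chen, Xu and Lu \cite{chen}, which alternates exploration and exploitation and has regret $\tilde O(T^{(2\alpha+D)/(3\alpha+D)})$ in dimension $D$.

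For one Lipschitz function shared by all arms, Nika, Elahi and Tekin \cite{nika20} improved this to $\tilde O(KT^{(\bar D+1)/(\bar D+2)+\eta})$ for any $\eta>0$, where $\bar D\le D$ depends on the instance. They later considered Gaussian process priors \cite{nika25}. Qin and Zhang \cite{qin} obtained $\tilde O(\sqrt{KAT\log|\mathcal F|})$ for a general function class $\mathcal F$, and \cite{yin} gives a first-order version. That rate is nearly optimal for the worst class of a given size, but not for the class considered here. When one arm is played per round, Slivkins \cite{slivkins} treats arbitrary contexts up to logarithmic factors. Perchet and Rigollet \cite{perchet} avoid $\log T$ for i.i.d.\ contexts, with a logarithm in the number of arms.

Sleeping bandits go back to \cite{kleinberg}. For semi-bandits with $A$ arms and actions of size at most $K$, Kveton et al.\ \cite{kveton} proved the bounds $O(\sqrt{AKT\log T})$ and $\Omega(\sqrt{AKT})$. The upper bound extends to adversarial availability \cite{abhishek}; see \cite{huang} for a recent account and for Thompson sampling. When the feasible family never changes, mirror descent attains $O(\sqrt{AKT})$ \cite{abl}, and an index policy attains $O(\sqrt{AKT}\log K)$ under a cardinality constraint \cite{ye}. Both compare with one fixed action, whereas the best selection in HFL changes every round.

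Several of our tools are borrowed. Refining a cell after a quota of samples comes from \cite{slivkins,perchet}. Confidence levels that depend on the scale come from \cite{lai,moss,ortner}. Weighting errors by their variances to control a nonlinear reward is due to Merlis and Mannor \cite{merlis19}, who also proved non-contextual lower bounds for such rewards \cite{merlis20}. Our oblivious lower bound uses the change of measure of \cite{auer}. We have not seen elsewhere our offer-count bonus, in combination with frozen estimates, or our lower bound for reactive availability.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{Network and Cost of Client Selection}
There are $N$ clients and $M$ ESs, and $i=(n,m)$ denotes a client-ES pair. At the start of round $t\in\{1,\dots,T\}$, the NO observes the \emph{network state}. It consists of the set of connected pairs, a context $\phi_i^t\in\Phi=[0,1]^D$ for each connected pair, and a price $c_n^t\ge c^{\min}>0$ for each client. In \cite{qu}, $D=2$.

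A set $s$ of connected pairs is \emph{feasible} if it uses each client at most once and $\sum_{n:(n,m)\in s}c_n^t\le B$ for every ES $m$. The NO chooses $s^t$ from the family $\mathcal S^t$ of feasible sets. We assume $B\ge c^{\min}$ and write
\[
k=\lfloor B/c^{\min}\rfloor,\qquad A=NM,\qquad K=\min\{N,Mk\},\qquad \rho=K/A .
\]
Every feasible set has at most $K$ pairs. Note that $A\ge2K$ whenever $M\ge2$.

\subsection{Participation and Utility}
For each $i\in s^t$, the NO observes $X_i^t\in\{0,1\}$, which indicates whether the update met the deadline. Given everything up to the choice of $s^t$, its mean is $p_i^t=p_i(\phi_i^t)$ for an unknown function $p_i:\Phi\to[0,1]$.

Following \cite{qu}, the utility of a round is $\frac1M\sum_{i\in s^t}X_i^t$ for strongly convex HFL and the square root of this quantity for non-convex HFL. In the first case the outcomes of a round may be arbitrarily dependent. In the second case the means alone do not determine the expected utility, so we add the assumption that the outcomes of a round are conditionally independent. The expected utilities under a mean vector $w$ are then
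\[
G_{\rm cvx}(s;w)=\frac1M\sum_{i\in s}w_i,\qquad
G_{\rm non}(s;w)=\E\sqrt{\frac1M\sum_{i\in s}X_i},
\]
with independent $X_i\sim\mathrm{Bernoulli}(w_i)$. We write $G$ for either one.

\subsection{Oblivious and Reactive Networks}
A network is \emph{oblivious} if its sequence of states is arbitrary but fixed in advance. It is \emph{reactive} if the state in round $t$ may also depend on all earlier selections and outcomes. We set
\begin{equation}\label{eq:ell}
\ell=1\ \text{ for oblivious networks},\qquad \ell=\log(\ee A/K)\ \text{ for reactive networks}.
\end{equation}

\section{Multi-Resolution Client Selection for Strongly Convex HFL}\label{sec:convex}
\subsection{Oracle Solution and Regret}
The Oracle knows the functions $p_i$. It faces the same network state as the NO and picks $\sopt\in\arg\max_{s\in\mathcal S^t}G(s;p^t)$, breaking ties by a fixed rule. For $\delta\in(0,1]$, the $\delta$-regret is
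\[
R^\delta(T)=\E\sum_{t=1}^T\big[\delta\,G(\sopt;p^t)-G(s^t;p^t)\big],
\]
and $R(T)=R^1(T)$ is the regret. A \emph{$\delta$-solver} takes a vector $w$ and returns $s\in\mathcal S^t$ with $G(s;w)\ge\delta\max_{s'\in\mathcal S^t}G(s';w)$. Exhaustive search, which \cite{qu} uses for strongly convex HFL, is a $1$-solver. We keep the smoothness condition of \cite{qu}.

\begin{assumption}[H\"older condition]\label{as:holder}
There are known $L\ge0$ and $\alpha\in(0,1]$ such that $|p_i(\phi)-p_i(\phi')|\le L\|\phi-\phi'\|^\alpha$ for all $i$, $\phi$ and $\phi'$.
\end{assumption}

An exponent above $1$ would force each $p_i$ to be constant, which is the case $L=0$. Assumption~\ref{as:holder} is in force throughout. We put $d=D/\alpha\ge1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\alpha$ and $D$.

\subsection{The MRCS Policy}
Besides $\ell$, the policy has a parameter $\sigma\in(0,1]$. We take $\sigma=1$ for strongly convex HFL and $\sigma=1/K$ for non-convex HFL. For an accuracy $y>0$, let
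\[
H(y)=\max\{1,(L/y)^d\},\qquad \nu(y)=\ell(\sigma+y)/y^2 .
\]
Roughly, accuracy $y$ requires $H(y)$ cells per pair and $\nu(y)$ samples per cell, and $KT$ samples are available in total. The product $H\nu$ is continuous and strictly decreasing from $\infty$ to $0$, so we can define the \emph{target accuracy}
\begin{equation}\label{eq:eps}
\epsilon=\min\{1,y^*\},\qquad\text{where}\quad A\,H(y^*)\,\nu(y^*)=KT .
\end{equation}
Algorithm~\ref{alg} summarizes the following phases.

\textbf{Initialization Phase:} For each level $j\ge0$, let $\omega_j=2^{-j}$. Let $h_j$ be the least number in $\{1,2,4,\dots\}$ with $L(\sqrt D/h_j)^\alpha\le\omega_j$. Partition $\Phi$ into $h_j^D$ dyadic cubes of side $1/h_j$. These partitions are nested, and each $p_i$ varies by at most $\omega_j$ on a cube of level $j$.

A \emph{node} is a triple $v=(i,j,Q)$, where $Q$ is a cube of level $j$. Its children are the nodes $(i,j+1,Q')$ with $Q'\subseteq Q$. A node stores an inherited estimate $\tilde p_v$ and three counters that start at zero: offers $a_v$, selections $C_v$ and successes $S_v$. Initially the nodes of level $0$ are \emph{active} and have $\tilde p_v=1$. At all times, the active cubes of each pair partition $\Phi$.

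\textbf{Node Identification Phase:} For every connected pair $i$, find the active node $v=(i,j,Q)$ with $\phi_i^t\in Q$. Increase $a_v$ by one and compute
\begin{equation}\label{eq:index}
U_i^t=\min\{1,\ \tilde p_v+\omega_j\beta_j(a_v)\},\qquad
\beta_j(a)=96\log\Big(\ee+\frac{\omega_j}{\epsilon}+\frac{\rho a}{\nu(\omega_j)}\Big).
\end{equation}

\textbf{Selection Phase:} Apply the solver to $U^t$ and select the resulting set $s^t$.

\textbf{Update Phase:} For each $i\in s^t$, with node $v$ of level $j$, add $1$ to $C_v$ and $X_i^t$ to $S_v$. If now
\begin{equation}\label{eq:close}
C_v\ \ge\ \ell\,(S_v/C_v+\sigma+\omega_j)/\omega_j^2 ,
\end{equation}
then $v$ \emph{closes}. It becomes inactive, and its children become active with inherited estimate $\hat p_v=S_v/C_v$.

\begin{algorithm}[t]
\caption{Multi-Resolution Client Selection (MRCS)}\label{alg}
\begin{algorithmic}[1]
\Require $T$, $L$, $\alpha$, $\ell$, $\sigma$ and a $\delta$-solver.
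\State Compute $\epsilon$ from \eqref{eq:eps} and activate the nodes of level $0$.
\For{$t=1,\dots,T$}
\State For each connected pair, count an offer at its active node and compute \eqref{eq:index}.
\State Select $s^t$ by applying the solver to $U^t$.
\State Update the nodes of the selected pairs and close those that satisfy \eqref{eq:close}.
\EndFor
\end{algorithmic}
\end{algorithm}

At the target scale $\omega_j\approx\epsilon$, the bonus in \eqref{eq:index} is typically only a constant multiple of $\omega_j$. Some indices will therefore be too low, and a reactive network can keep offering exactly those nodes. The offer count guards against this: a node that is offered often but seldom selected sees its index rise.

\subsection{Performance Analysis}
Regret has two sources: selected pairs whose index is too high, and Oracle pairs whose index is too low. We bound them separately, in a form that serves both utilities. Let $\psi_\gamma(x)=x^\gamma\one\{x>1\}$. In both lemmas we assume $\epsilon<1$, and either $\gamma=1$, or $\gamma=2$ and $L\ge1$.

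\begin{lemma}[Overestimation]\label{lem:over}
For either type of network, with $\ell$ as in \eqref{eq:ell} and any $\sigma\in(0,1]$,
\[
\E\sum_{t=1}^T\sum_{i\in s^t}\frac{\psi_\gamma\big((U_i^t-p_i^t)/\epsilon\big)}{\sigma+U_i^t}\lesssim\frac{KT}{\sigma+\epsilon}.
\]
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:over}.\hfill$\Box$

\begin{lemma}[Underestimation]\label{lem:under}
Under the same conditions,
\[
\E\sum_{t=1}^T\sum_{i\in\sopt}\frac{\psi_\gamma\big((p_i^t-U_i^t)/\epsilon\big)}{\sigma+p_i^t}\lesssim\frac{KT}{\sigma+\epsilon}.
\]
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:under}.\hfill$\Box$

These lemmas lead to the rate
\[
\Psi_{\rm cvx}=\frac1M\min\Big\{KT,\ \sqrt{\ell AKT}+L^{\frac{D}{2\alpha+D}}(\ell A)^{\frac{\alpha}{2\alpha+D}}(KT)^{\frac{\alpha+D}{2\alpha+D}}\Big\}.
\]

\begin{theorem}[Regret upper bound]\label{thm:upper}
For strongly convex HFL and either type of network, MRCS with $\sigma=1$, $\ell$ as in \eqref{eq:ell} and a $\delta$-solver satisfies $R^\delta(T)\lesssim\Psi_{\rm cvx}$.
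\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:upper}.\hfill$\Box$

\begin{theorem}[Regret lower bound]\label{thm:lower}
Fix any parameters with $A\ge2K$ and either type of network. For every policy, there are functions $p_i$ satisfying Assumption~\ref{as:holder} and a network of that type for which the regret of strongly convex HFL satisfies $R(T)\gtrsim\Psi_{\rm cvx}$.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:lower}.\hfill$\Box$

Hence the minimax regret is of order $\Psi_{\rm cvx}$ for every system with at least two ESs. The hard instances have equal prices, independent outcomes and one common context per round. In the reactive instance, only the connectivity reacts.

The case $L=0$ is of separate interest. In a \emph{sleeping semi-bandit}, $A$ arms have fixed means and outcomes in $[0,1]$. Each round presents a family of sets of at most $K$ arms. The learner picks one set, observes its outcomes and earns their sum. Regret is measured against the best presented set in each round.

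\begin{corollary}\label{cor:sleep}
For $A\ge2K$, the minimax regret of sleeping semi-bandits is $\Theta(\min\{KT,\sqrt{AKT}\})$ under oblivious availability and $\Theta(\min\{KT,\sqrt{AKT\log(\ee A/K)}\})$ under reactive availability.
\end{corollary}
\begin{proof}
Take $L=0$ and $D=\alpha=1$. The proof of Theorem~\ref{thm:upper} uses only that feasible sets have at most $K$ elements and that outcomes lie in $[0,1]$. For the lower bounds, apply Theorem~\ref{thm:lower} with $M=1$, $N=A$ and $k=K$.
\end{proof}

\subsection{Complexity Analysis}
A node of level $j$ needs at least $2^j$ selections to close, so no active node has level above $1+\log_2T$. Each round costs at most $A$ tree look-ups and one call to the solver.

For $L\ge1$, there are $O(AH(\epsilon))$ nodes with $\omega_j\ge\epsilon$. A deeper node needs at least $\nu(\epsilon)$ selections to close, so at most $KT/\nu(\epsilon)\le AH(\epsilon)$ of them close. Every node has at most $2^{D\lceil1/\alpha\rceil}$ children. MRCS therefore stores $O(A(L/\epsilon)^d)$ nodes, which is sublinear in $T$.

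\section{MRCS for Non-convex HFL}\label{sec:non}
\subsection{Approximated Oracle Solutions}
The expected square-root utility is almost linear when few clients succeed, and it flattens when many do. The next lemma makes this precise.

\begin{lemma}\label{lem:sqrt}
Let $0\le w'_i\le w_i\le1$ for $i\in s$, and let $V=\sum_{i\in s}w_i$. Then
\begin{gather}
\frac{V}{\sqrt{1+V}}\le\sqrt M\,G_{\rm non}(s;w)\le\min\{V,\sqrt V\},\label{eq:sandwich}\\
0\le G_{\rm non}(s;w)-G_{\rm non}(s;w')\le\frac{2\sqrt3\,\sum_{i\in s}(w_i-w_i')}{\sqrt{M(1+V)}}.\label{eq:smooth}
\end{gather}
\end{lemma}

\begin{theorem}[Efficient solver]\label{thm:approx}
There is a polynomial-time $\frac1{\sqrt6}$-solver for $G_{\rm non}$.
\end{theorem}
\noindent\emph{Proof.} Both statements are proved in Appendix~\ref{app:sqrt}.\hfill$\Box$

\subsection{Performance Analysis for Non-convex HFL}
Define the critical horizon $T_0=\ell A(LK)^{D/\alpha}$ and the rate
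\[
\Psi_{\rm non}=\frac{T}{\sqrt M}\min\Big\{\sqrt K,\ \Big(\frac{T_0}{T}\Big)^{\frac{\alpha}{2\alpha+2D}},\ \Big(\frac{T_0}{T}\Big)^{\frac{\alpha}{2\alpha+D}}\Big\}.
\]

\begin{theorem}[Minimax regret of non-convex HFL]\label{thm:non}
Let $L\ge1$ and fix either type of network, with $\ell$ as in \eqref{eq:ell}. MRCS with $\sigma=1/K$ and a $\delta$-solver satisfies $R^\delta(T)\lesssim\Psi_{\rm non}$. If $A\ge2K$, then every policy has $R(T)\gtrsim\Psi_{\rm non}$ on some instance with a network of that type.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:non}.\hfill$\Box$

For $D=2$ and $\alpha=L=1$, the minimax regret is therefore of order
\[
\begin{cases}
M^{-1/2}(\ell A)^{1/6}K^{1/3}\,T^{5/6}, & \ell A/K\le T\le\ell AK^2,\\
M^{-1/2}(\ell A)^{1/4}K^{1/2}\,T^{3/4}, & T\ge\ell AK^2 .
\end{cases}
\]
In the second range, the hard instances have participation probabilities of order $1/K$, where the square root is steepest. Such outcomes have small variance. The quota \eqref{eq:close} takes advantage of this by shrinking with the empirical mean.

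\section{Comparison of Guarantees}\label{sec:compare}
Our comparison is analytical, and we report no simulations. Table~\ref{tab} lists the bounds for strongly convex HFL with $D=2$, $\alpha=L=1$ and large $T$.

\begin{table}[h]
\centering
\caption{Regret bounds, up to constant factors.}\label{tab}
\begin{tabular}{ll}
\toprule
Policy & Bound\\
\midrule
COCS \cite{qu} & $N^2Mk\,T^{4/5}\log T$\\
SquareCB.Comb \cite{qin} on a net & $M^{-1}A^{3/4}(KT)^{3/4}$, up to logarithms\\
Combinatorial UCB \cite{kveton,abhishek} on a grid & $M^{-1}(A\log T)^{1/4}(KT)^{3/4}$\\
MRCS, reactive (optimal) & $M^{-1}(A\log(\ee A/K))^{1/4}(KT)^{3/4}$\\
MRCS, oblivious (optimal) & $M^{-1}A^{1/4}(KT)^{3/4}$\\
\bottomrule
\end{tabular}
\end{table}

The second and third rows are our own substitutions into published bounds. The second minimizes the misspecified bound $\sqrt{KAT\log|\mathcal F|}+yK\sqrt A\,T$ of \cite{qin} over $y$-nets $\mathcal F$, for which $\log|\mathcal F|\asymp Ay^{-2}$. The third treats each of the $Ah^2$ combinations of a pair and a grid cell as a sleeping arm and minimizes $\sqrt{Ah^2KT\log T}+KT/h$. All entries are worst-case bounds. Instance-dependent bounds such as that of \cite{nika20} can be smaller on benign instances.

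\section{Conclusion}\label{sec:end}
We determined the minimax regret of context-aware client selection for both HFL utilities, in oblivious and in reactive networks. The rates contain no logarithm of the horizon, and the logarithm that appears for reactive networks cannot be removed.

The results have three limitations. MRCS needs $T$, $L$, $\alpha$ and the type of network as inputs. Its guarantee against the exact Oracle requires an exact solver for an NP-hard problem, as does that of COCS. Finally, the constants are not optimized, so the separation between the two types of network is asymptotic in $A/K$. Whether one tuning can be optimal for both types remains open.

\appendices

\section{Proof of Lemma~\ref{lem:over}}\label{app:over}
For a node $v=(i,j,Q)$, let $\overline p_v$ and $\underline p_v$ be the supremum and infimum of $p_i$ on $Q$. From now on $a_v$, $C_v$ and $S_v$ denote the values of the counters after round $T$. Define
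\[
\tau_v=\frac{\ell(\overline p_v+\sigma+\omega_j)}{\omega_j^2}\ge1,\qquad
Z_v=\sup_{\phi\in Q}\frac{|\tilde p_v-p_i(\phi)|}{\omega_j},
\]
with $Z_v=0$ if $v$ is never activated. We first bound these quantities for a single node.

\begin{lemma}\label{lem:node}
In any network, every node satisfies $\E C_v^2\le9\tau_v^2$ and $\PP(Z_v>z)\le6\ee^{-\ell z/16}$ for $z\ge4$.
\end{lemma}
\begin{proof}
Write $\omega=\omega_j$. If $C_v\ge2$, then \eqref{eq:close} failed after $C_v-1$ selections. So in all cases
\[
(C_v-1)_+^2\le\ell\,\big(S_v+(\sigma+\omega)C_v\big)/\omega^2 .
\]
Each selection is made before its outcome is drawn, so $\E S_v\le\overline p_v\E C_v$. Since $C_v^2\le(C_v-1)_+^2+2C_v$, we obtain $\E C_v^2\le(\tau_v+2)\E C_v\le3\tau_v(\E C_v^2)^{1/2}$. This is the first claim.

Let $C^t$ and $S^t$ be the counters of $v$ after round $t$. The node is selected at most once per round, and $\E\ee^{\lambda X}\le\exp((\ee^\lambda-1)\E X)$ for $X\in[0,1]$. Hence $\exp(\lambda S^t-(\ee^\lambda-1)pC^t)$ is a nonnegative supermartingale when $\lambda\ge0$ and $p=\overline p_v$, and also when $\lambda\le0$ and $p=\underline p_v$. For any real $c>0$, Ville's inequality gives
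\begin{align}
\PP(\exists t:\ C^t\ge c,\ S^t\ge uC^t)&\le\exp\big(-c(u-\overline p_v)^2/(2u)\big), && u>\overline p_v,\label{eq:up}\\
\PP(\exists t:\ C^t\ge c,\ S^t\le uC^t)&\le\exp\big(-c(\underline p_v-u)^2/(2\underline p_v)\big), && 0\le u<\underline p_v.\label{eq:down}
\end{align}
For \eqref{eq:up}, take $\ee^\lambda-1=(u-\overline p_v)/u$ and use $\log(1+x)\ge x-x^2/2$. For \eqref{eq:down}, take $\lambda=-(\underline p_v-u)/\underline p_v$ and use $1-\ee^{-x}\ge x-x^2/2$.

Fix $x\ge1$. If $v$ closes with $\hat p_v\ge u:=\overline p_v+x\omega$, then $C_v\ge\ell u/\omega^2$ by \eqref{eq:close}. By \eqref{eq:up}, this has probability at most $\ee^{-\ell x^2/2}$.

Now let $u:=\underline p_v-x\omega$ and suppose that $v$ closes with $u-\omega<\hat p_v\le u$. Then $u\ge0$ and $C_v\ge\ell\max\{u,\omega\}/\omega^2$. Also $\underline p_v\le2x\max\{u,\omega\}$. By \eqref{eq:down}, this event has probability at most $\ee^{-\ell x/4}$. Summing over $x,x+1,\dots$ and using $(1-\ee^{-1/4})^{-1}<5$, we get
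\begin{equation}\label{eq:dev}
\PP\big(v\text{ closes and }\hat p_v\notin(\underline p_v-x\omega,\ \overline p_v+x\omega)\big)\le6\ee^{-\ell x/4}.
\end{equation}

At level $0$ we have $Z_v\le1$. Otherwise, let $v'$ be the parent of $v$, so that $\overline p_{v'}-\underline p_{v'}\le\omega_{j-1}=2\omega_j$. For $z\ge4$, the event $Z_v>z$ implies the event in \eqref{eq:dev} for $v'$ with $x=z/2-1\ge z/4\ge1$. This is the second claim.
\end{proof}

\emph{Step 1: weights of the levels.} Put
\[
b=d+3,\quad r_j=\frac{\omega_j}{\epsilon},\quad \xi_j=\min\{r_j^\gamma,r_j^b\},\quad
W_j=\frac{\ell AH(\omega_j)}{\omega_j^2},\quad W=\frac{\ell AH(\epsilon)}{\epsilon^2}=\frac{KT}{\sigma+\epsilon}.
\]
The last equality holds because $\epsilon=y^*$ when $\epsilon<1$. Lemma~\ref{lem:node} and $\ell\ge1$ give $\E Z_v^{2b}\lesssim1$.

The function $\psi_\gamma$ is nondecreasing and is at most $\min\{x^\gamma,x^b\}$ for $x\ge0$. Therefore
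\begin{equation}\label{eq:psi}
\psi_\gamma(x)\le\xi_jz^b\qquad\text{whenever } x\le r_jz\text{ and }z\ge1.
\end{equation}
We also have
\begin{equation}\label{eq:levels}
\xi_jW_j\le W\min\{r_j,1/r_j\}.
\end{equation}
To see this, note that $W_j/W=r_j^{-2}H(\omega_j)/H(\epsilon)$. If $r_j<1$, then $H(\omega_j)/H(\epsilon)\le r_j^{-d}$ and $\xi_j=r_j^{d+3}$. If $r_j\ge1$, then $\xi_j=r_j^\gamma$ and $H(\omega_j)/H(\epsilon)\le1$, which settles $\gamma=1$. When $L\ge1$ this last ratio equals $r_j^{-d}\le1/r_j$, which settles $\gamma=2$.

Finally, minimality of $h_j$ gives $h_j^D\le(2\sqrt D)^DH(\omega_j)$. So the set $\mathcal V_j$ of nodes of level $j$ has size $|\mathcal V_j|\lesssim AH(\omega_j)$.

\emph{Step 2: one node.} Consider a selection of pair $i$ at a node $v\in\mathcal V_j$. By \eqref{eq:index},
\[
U_i^t\ge\omega_j\qquad\text{and}\qquad U_i^t-p_i^t\le\omega_j\big(Z_v+\beta_j(a_v)\big).
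\]
If the corresponding term of the lemma is nonzero, then $U_i^t>p_i^t$. In that case $\overline p_v+\omega_j\le p_i^t+2\omega_j\le3U_i^t$, and so $1/(\sigma+U_i^t)\le3\ell/(\omega_j^2\tau_v)$. By \eqref{eq:psi}, all selections at $v$ together contribute at most
\[
\frac{3\ell\xi_j}{\omega_j^2}\cdot\frac{C_v}{\tau_v}\big(Z_v+\beta_j(a_v)\big)^b
\le\frac{3\ell\xi_j}{\omega_j^2}\Big(\frac{C_v^2}{\tau_v^2}+\big(Z_v+\beta_j(a_v)\big)^{2b}\Big).
\]
By Lemma~\ref{lem:node} and $\beta_j\ge1$, the expectation of this bound is $\lesssim\ell\xi_j\omega_j^{-2}\,\E\beta_j(a_v)^{2b}$.

\emph{Step 3: the bonuses.} Let $\chi_j=\max\{1,r_j\}^{d+2}$ and $\vartheta_v=\rho a_v/\nu(\omega_j)$. There are at most $AT$ offers in total, so
\[
\sum_{v\in\mathcal V_j}\vartheta_v\le\frac{KT}{\nu(\omega_j)}=\frac{AH(\epsilon)\nu(\epsilon)}{\nu(\omega_j)}\le AH(\omega_j)\chi_j .
\]
Since $\ee+r_j+\vartheta_v\le(\ee+\chi_j)(1+\vartheta_v/\chi_j)$ and $\log^{2b}(1+x)\lesssim x$, we have $\beta_j(a_v)^{2b}\lesssim\log^{2b}(\ee+r_j)+\vartheta_v/\chi_j$. Hence, on every sample path,
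\[
\sum_{v\in\mathcal V_j}\beta_j(a_v)^{2b}\lesssim AH(\omega_j)\log^{2b}(\ee+r_j).
\]
By Step 2 and \eqref{eq:levels}, the expectation in the lemma is at most a constant times
\[
\sum_{j\ge0}\xi_jW_j\log^{2b}(\ee+r_j)\le W\sum_{j\ge0}\min\{r_j,1/r_j\}\log^{2b}(\ee+r_j)\lesssim W,
\]
because the $r_j$ form a geometric sequence with ratio $1/2$.\hfill$\Box$

\section{Proof of Lemma~\ref{lem:under}}\label{app:under}
We keep the notation of Appendix~\ref{app:over}. For $v\in\mathcal V_j$ and a deterministic integer $a\ge0$, let
\[
F_v(a)=\xi_jZ_v^b\,\one\{Z_v>\beta_j(a)\}.
\]
This is nonincreasing in $a$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:node} give
\begin{equation}\label{eq:F}
\E F_v(a)\lesssim\xi_j\ee^{-\ell\beta_j(a)/32}=\xi_j\Big(\ee+r_j+\frac{\rho a}{\nu(\omega_j)}\Big)^{-3\ell}.
\end{equation}

Suppose that the term of $(t,i)$ in the lemma is nonzero, and that round $t$ is the $a$-th offer of the active node $v\in\mathcal V_j$. Then $U_i^t<1$, so the minimum in \eqref{eq:index} is attained by its second argument. Thus $\epsilon<p_i^t-U_i^t\le\omega_j(Z_v-\beta_j(a))$. Moreover $p_i^t>\epsilon$ and $p_i^t>U_i^t\ge\omega_j$. By \eqref{eq:psi}, the term is at most
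\begin{equation}\label{eq:term}
\frac{F_v(a)}{\sigma+\max\{\epsilon,\omega_j\}} .
\end{equation}

\emph{Oblivious networks.} The contexts and the sets $\sopt$ are deterministic. Fix $t$ and $i\in\sopt$, and let $v_j$ be the node of pair $i$ and level $j$ whose cube contains $\phi_i^t$. The active node is one of these deterministic nodes. By \eqref{eq:F} and \eqref{eq:term}, the expected term is at most
\[
\frac1{\sigma+\epsilon}\sum_{j\ge0}\E F_{v_j}(0)\lesssim\frac1{\sigma+\epsilon}\sum_{j\ge0}\frac{\xi_j}{(\ee+r_j)^3}\le\frac1{\sigma+\epsilon}\sum_{j\ge0}\min\{r_j,1/r_j\}\lesssim\frac1{\sigma+\epsilon}.
\]
There are at most $KT$ such terms.

\emph{Reactive networks.} Now $\sopt$ may depend on the estimation errors, so we sum \eqref{eq:term} over all offers of all nodes. Since $\ell\ge1$ and $\ee^{-\ell}\le\rho$, \eqref{eq:F} yields
\[
\sum_{a\ge1}\E F_v(a)\lesssim\xi_j\,\rho\sum_{a\ge1}\Big(1+\frac{\rho a}{\nu(\omega_j)}\Big)^{-2}\le\xi_j\nu(\omega_j).
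\]
By \eqref{eq:levels}, the expectation in the lemma is at most a constant times
\[
\sum_{j\ge0}|\mathcal V_j|\,\frac{\xi_j\nu(\omega_j)}{\sigma+\omega_j}\lesssim\sum_{j\ge0}\xi_jW_j\lesssim W .
\]
This completes both cases.\hfill$\Box$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
The equation $\ell AH(y)/y^2=KT$ has the solution
\[
y_0=\max\Big\{\Big(\frac{\ell A}{KT}\Big)^{1/2},\ \Big(\frac{\ell AL^d}{KT}\Big)^{1/(d+2)}\Big\}.
\]
For $\sigma=1$ and $y\le1$ we have $1\le\sigma+y\le2$. Hence $\min\{1,y_0\}\le\epsilon\le\min\{1,\sqrt2y_0\}$, and
\begin{equation}\label{eq:ratecvx}
KT\epsilon/M\asymp\Psi_{\rm cvx}.
\end{equation}
If $\epsilon=1$, the trivial bound $R^\delta(T)\le KT/M$ suffices. Assume $\epsilon<1$.

Let $w_i^t=\max\{U_i^t,p_i^t\}$. The solver guarantees $G(s^t;U^t)\ge\delta G(\sopt;U^t)$. Both utilities are nondecreasing in the means, so for either of them
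\begin{equation}\label{eq:decomp}
\delta G(\sopt;p^t)-G(s^t;p^t)\le\big[G(s^t;w^t)-G(s^t;p^t)\big]+\big[G(\sopt;w^t)-G(\sopt;U^t)\big].
\end{equation}
For $G_{\rm cvx}$, the right-hand side equals
\[
\frac1M\sum_{i\in s^t}(U_i^t-p_i^t)_++\frac1M\sum_{i\in\sopt}(p_i^t-U_i^t)_+ .
\]
Now use $u_+\le\epsilon+\epsilon\,\psi_1(u/\epsilon)$ and sum over $t$. The denominators in Lemmas~\ref{lem:over} and~\ref{lem:under} are at most $2$. These lemmas with $\gamma=1$ therefore give $R^\delta(T)\lesssim KT\epsilon/M$.\hfill$\Box$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We treat both utilities together. Let $\epsilon$ be given by \eqref{eq:eps}, with $\sigma=1$ for $G_{\rm cvx}$ and $\sigma=1/K$ for $G_{\rm non}$. We show that every policy has an instance on which
\begin{equation}\label{eq:goal}
R(T)\gtrsim\frac{KT\epsilon}{M}\ \text{ for }G_{\rm cvx},\qquad
R(T)\gtrsim\frac{KT\epsilon}{\sqrt{M(1+K\epsilon)}}\ \text{ for }G_{\rm non}.
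\end{equation}
Theorem~\ref{thm:lower} then follows from \eqref{eq:ratecvx}. It suffices to prove \eqref{eq:goal} on average over a random instance.

\emph{Step 1: the instances.} All prices equal $c^{\min}$, and outcomes are independent given their means. Put $\Delta=\epsilon/100$ and $q=(\sigma+\epsilon)/4\le1/2$.

Choose $J\ge H(\epsilon)$ points $x_1,\dots,x_J\in\Phi$ with $L\|x_z-x_{z'}\|^\alpha\ge\Delta$ for $z\ne z'$. A grid of spacing $(\Delta/L)^{1/\alpha}$ has at least $H(\Delta)\ge H(\epsilon)$ points, and for $L=0$ we take $J=1$. Given bits $\theta_{i,z}$, define
\[
p_i(\phi)=q+\min\Big\{\Delta,\ \min_z\big(\Delta\theta_{i,z}+L\|\phi-x_z\|^\alpha\big)\Big\}.
\]
This function satisfies Assumption~\ref{as:holder}, and $p_i(x_z)=q+\Delta\theta_{i,z}$. For pairs $i$ in a set $\mathcal P$, the bits are independent $\mathrm{Bernoulli}(\pi)$ variables. All other bits are $0$. The set $\mathcal P$ and the value $\pi\le1/32$ are chosen in Steps 4 and 5.

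Split the rounds into at most $J$ consecutive epochs of length at most $\lceil T/J\rceil$. In epoch $z$, every context equals $x_z$. Fix a round $t$ in epoch $z$, and call pair $i$ \emph{good} if $\theta_{i,z}=1$. Let $C_i$ count the selections of $i$ in this epoch before round $t$. By \eqref{eq:eps},
\[
\sum_iC_i\le KT/J\le A\nu(\epsilon).
\]
The Kullback--Leibler divergence $\kappa=\mathrm{KL}(\mathrm{Bernoulli}(q)\,\|\,\mathrm{Bernoulli}(q+\Delta))$ satisfies
\[
\kappa\le\frac{\Delta^2}{(q+\Delta)(1-q-\Delta)}\le\frac{4\Delta^2}{q}=\frac{\ell}{625\,\nu(\epsilon)} .
\]
Write $\PP_{i,0},\E_{i,0}$ and $\PP_{i,1}$ for conditioning on $\theta_{i,z}=0$ and $\theta_{i,z}=1$. Since $\E_{i,0}C_i\le\E C_i/(1-\pi)$,
\begin{equation}\label{eq:info}
\sum_{i\in\mathcal P}\kappa\,\E_{i,0}C_i\le\ell A/600 .
\end{equation}

\emph{Step 2: reduction to counting.} Let $g_t$ be the number of good pairs in $s^t$. Let $g_t^*\ge g_t$ be the largest size of a feasible set of good pairs. In both networks below, every feasible set of good pairs extends to a feasible set of size $K$.

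Let $\Gamma(g)$ be the expected utility of $K$ pairs of which $g$ are good. By monotonicity, the regret of round $t$ is at least $\Gamma(g_t^*)-\Gamma(g_t)$. For $G_{\rm cvx}$, the increments of $\Gamma$ equal $\Delta/M$. For $G_{\rm non}$, let $Y$ count the successes of the other $K-1$ pairs, so that $\E Y\le\frac14+K\epsilon$. Jensen's inequality gives
\[
\Gamma(g+1)-\Gamma(g)=\frac{\Delta}{\sqrt M}\,\E\big[\sqrt{Y+1}-\sqrt Y\big]\ge\frac{\Delta}{2\sqrt{M(1+\E Y)}}\ge\frac{\Delta}{3\sqrt{M(1+K\epsilon)}} .
\]
So \eqref{eq:goal} follows once we show that $\E g_t^*-\E g_t\ge K/500$ in every round.

\emph{Step 3: a large feasible set.} Suppose that the pairs of a fixed set $I$ are connected and are good independently, each with probability at least $\rho/16$. We claim that
\begin{equation}\label{eq:match}
\E g_t^*\ge\frac78\cdot\frac{\rho}{16}\,|I| .
\end{equation}
By thinning, mark good pairs so that each pair of $I$ is marked independently with probability exactly $\rho/16$. Discard a marked pair if another marked pair has the same client, or if at least $k$ other marked pairs have the same ES. The remaining pairs form a feasible set. Since $M\rho\le1$ and $N\rho\le k$, Markov's inequality shows that a marked pair is discarded with probability at most $M\rho/16+N\rho/(16k)\le1/8$. This proves \eqref{eq:match}.

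\emph{Step 4: oblivious networks.} Here $\ell=1$. All pairs are always connected and belong to $\mathcal P$, and $\pi=\rho/16\le1/32$. A feasible set with fewer than $K$ pairs leaves a free client and an ES with spare budget, so the extension property of Step 2 holds. By \eqref{eq:match}, $\E g_t^*\ge\frac78\pi A$.

Consider the joint law of the other bits and the history up to the choice of $s^t$. By the chain rule, its divergence from $\PP_{i,0}$ to $\PP_{i,1}$ is $\kappa\E_{i,0}C_i$. Pinsker's inequality, the Cauchy--Schwarz inequality, \eqref{eq:info} and $K\le A/2$ give
\begin{align*}
\E g_t=\pi\sum_i\PP_{i,1}(i\in s^t)&\le\pi\sum_i\Big(\PP_{i,0}(i\in s^t)+\sqrt{\kappa\E_{i,0}C_i/2}\Big)\\
&\le\pi\Big(\frac{K}{1-\pi}+\frac{A}{\sqrt{1200}}\Big)\le\frac58\pi A .
\end{align*}
Hence $\E g_t^*-\E g_t\ge\pi A/4=K/64$.

\emph{Step 5: reactive networks.} Here $\ell=\log(\ee/\rho)$. Replacing $1$ by $\ell$ in \eqref{eq:eps} increases $\epsilon$ by at most a factor $\ell$, and so does the same to the bounds in \eqref{eq:goal}. If $\rho>10^{-8}$, then $\ell<20$ and Step 4 already suffices. Assume $\rho\le10^{-8}$, and set $\pi=\sqrt\rho$.

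Let $\mathcal P$ be the product of a set of $\max\{1,\lfloor N/2\rfloor\}$ clients and a set of $\max\{1,\lfloor M/2\rfloor\}$ ESs, so that $|\mathcal P|\ge A/9$. Call the other $N'$ clients and $M'$ ESs \emph{outer}. Pairs outside $\mathcal P$ are always connected. For $i\in\mathcal P$, let $\Lambda_i$ be the likelihood ratio of mean $q+\Delta$ to mean $q$, computed from the outcomes of $i$ observed so far in the current epoch. The network follows one rule:
\[
\text{a pair } i\in\mathcal P\text{ is connected if and only if }\Lambda_i\le4 .
\]
In words, a pair disconnects as soon as it starts to look good.

We first check the extension property. We have $N'+kM'\ge K$. For $N,M\ge2$ the left side is at least $(N+kM)/2$, and for $N=1$ or $M=1$ the inequality follows from $A\ge2K$. Now take a feasible subset of $\mathcal P$ of size $g$, and view each ES as $k$ slots. Join each unused client to each unused slot whose pair lies outside $\mathcal P$. A vertex cover of this graph contains all unused clients, or all unused slots, or all outer clients together with all outer slots. Its size is therefore at least $\min\{N-g,\ kM-g,\ N'+kM'\}\ge K-g$. K\H{o}nig's theorem gives a matching of size $K-g$, as required.

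Both the policy and the network depend on the bits only through observed outcomes. So, given the history up to the choice of $s^t$, the bits $\theta_{i,z}$ for $i\in\mathcal P$ are independent, with means
\[
\frac{\pi\Lambda_i}{1-\pi+\pi\Lambda_i}.
\]
For a connected pair this is at most $4\pi$. Hence $\E g_t\le4\pi K\le K/2500$.

Call $i\in\mathcal P$ \emph{live} if $\pi\le\Lambda_i\le4$. A live pair is connected, and its conditional probability of being good is at least $\pi^2=\rho$. It remains to show that many pairs are live. We have $\E_{i,0}\Lambda_i=1$, so $\PP_{i,0}(\Lambda_i>4)\le1/4$. The variable $\Lambda_i-1-\log\Lambda_i$ is nonnegative and has mean $\kappa\E_{i,0}C_i$ under $\PP_{i,0}$. When $\Lambda_i<\pi$, it is at least $\log(1/\pi)-1=(\ell-3)/2\ge\ell/4$. Markov's inequality and \eqref{eq:info} give
\[
\sum_{i\in\mathcal P}\PP_{i,0}(\Lambda_i<\pi)\le\frac A{150}\le\frac{|\mathcal P|}4 .
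\]
The expected number of live pairs is thus at least $(1-\pi)|\mathcal P|/2\ge A/20$. Apply \eqref{eq:match} conditionally on the history, with $I$ the set of live pairs. This gives $\E g_t^*\ge\frac7{128}\cdot\frac{K}{20}\ge K/400$. Therefore $\E g_t^*-\E g_t\ge K/500$.\hfill$\Box$

\section{Proofs of Lemma~\ref{lem:sqrt} and Theorem~\ref{thm:approx}}\label{app:sqrt}
Let $Y=\sum_{i\in s}X_i$ under the means $w$. The upper bound in \eqref{eq:sandwich} follows from $\sqrt Y\le Y$ and Jensen's inequality. The lower bound follows from H\"older's inequality $\E Y\le(\E\sqrt Y)^{2/3}(\E Y^2)^{1/3}$ and from $\E Y^2\le V+V^2$.

For \eqref{eq:smooth}, consider any mean vector $x$. Let $Y'$ be the sum of the outcomes other than $X_i$, and let $V'=\E Y'$. Then
\[
\E\frac1{1+Y'}=\int_0^1\prod_{i'\in s\setminus\{i\}}(1-x_{i'}u)\,du\le\int_0^1\ee^{-V'u}\,du\le\min\Big\{1,\frac1{V'}\Big\}\le\frac3{2+V'} .
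\]
Consequently
\[
0\le\sqrt M\,\frac{\partial G_{\rm non}(s;x)}{\partial x_i}=\E\big[\sqrt{Y'+1}-\sqrt{Y'}\big]\le\Big(\E\frac1{1+Y'}\Big)^{1/2}\le\Big(\frac3{1+\sum_{i'\in s}x_{i'}}\Big)^{1/2}.
\]
Along the segment $x=w'+\zeta(w-w')$, $\zeta\in[0,1]$, we have $1+\sum_{i\in s}x_i\ge\zeta(1+V)$. Integrating over $\zeta$ and using $\int_0^1\zeta^{-1/2}d\zeta=2$ proves \eqref{eq:smooth}.

For Theorem~\ref{thm:approx} we use the following result \cite{shmoys,chekuri}. Given bins with capacities and items with bin-dependent sizes and nonnegative profits, one can find in polynomial time a feasible packing with at least half the optimal profit. Take the ESs as bins of capacity $B$ and the clients as items, with sizes $c_n^t$ and profits $w_{(n,m)}$. Give disconnected pairs a size above $B$. This is a $\frac12$-solver for $G_{\rm cvx}$.

Let $s$ be its output and let $V^*=\max_{s'\in\mathcal S^t}\sum_{i\in s'}w_i$. Since $1+V^*/2\le\frac32\max\{1,V^*\}$, two applications of \eqref{eq:sandwich} give
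\[
\sqrt M\,G_{\rm non}(s;w)\ge\frac{V^*/2}{\sqrt{1+V^*/2}}\ge\frac{\min\{V^*,\sqrt{V^*}\}}{\sqrt6}\ge\frac{\sqrt M}{\sqrt6}\max_{s'\in\mathcal S^t}G_{\rm non}(s';w).
\]
So the same algorithm is a $\frac1{\sqrt6}$-solver for $G_{\rm non}$.\hfill$\Box$

\section{Proof of Theorem~\ref{thm:non}}\label{app:non}
We first express $\Psi_{\rm non}$ through $\epsilon$. Since $L\ge1$, we have $H(y)=(L/y)^d$ for $y\le1$. With $\sigma=1/K$, \eqref{eq:eps} then says that $K\epsilon=\min\{K,u\}$, where $u$ solves $u^{d+2}/(1+u)=T_0/T$. For $T\ge T_0$ we have $u\asymp(T_0/T)^{1/(d+2)}$, and for $T\le T_0$ we have $u\asymp(T_0/T)^{1/(d+1)}$. In both cases
\[
\frac{KT\epsilon}{\sqrt{M(1+K\epsilon)}}\asymp\Psi_{\rm non}.
\]
The lower bound now follows from \eqref{eq:goal}.

For the upper bound, the trivial estimate $R^\delta(T)\le T\sqrt{K/M}$ covers $\epsilon=1$, so assume $\epsilon<1$. Each bracket in \eqref{eq:decomp} has the form $G_{\rm non}(s;w)-G_{\rm non}(s;w')$ with $w=w^t$ and $u_i:=w_i-w_i'\ge0$. By \eqref{eq:smooth}, it is at most $2\sqrt{3/M}$ times $\sum_{i\in s}u_i/\sqrt{1+V}$, where $V=\sum_{i\in s}w_i$. We split this sum according to the size of $u_i$.

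The terms with $u_i\le\epsilon$ have a total $x\le\min\{K\epsilon,V\}$. They contribute
\[
\frac{x}{\sqrt{1+V}}\le\frac{x}{\sqrt{1+x}}\le\frac{K\epsilon}{\sqrt{1+K\epsilon}} .
\]
For the other terms, note that $\sum_{i\in s}(\sigma+w_i)\le1+V$. By the Cauchy--Schwarz inequality,
\[
\frac{\sum_{i\in s:\,u_i>\epsilon}u_i}{\sqrt{1+V}}\le\epsilon\Big(\sum_{i\in s}\frac{\psi_2(u_i/\epsilon)}{\sigma+w_i}\Big)^{1/2}.
\]
When $u_i>0$, we have $w_i=U_i^t$ in the first bracket of \eqref{eq:decomp} and $w_i=p_i^t$ in the second. So the inner sum is the round-$t$ sum of Lemma~\ref{lem:over} or Lemma~\ref{lem:under} with $\gamma=2$. By those lemmas and the concavity of the square root, the expected total of these terms over all rounds is at most a constant times
\[
\epsilon\Big(T\cdot\frac{KT}{1/K+\epsilon}\Big)^{1/2}=\frac{KT\epsilon}{\sqrt{1+K\epsilon}} .
\]
Adding the two parts gives $R^\delta(T)\lesssim KT\epsilon/\sqrt{M(1+K\epsilon)}\asymp\Psi_{\rm non}$.\hfill$\Box$

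\end{document}
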